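# Minimax Rates for Positive-Unlabeled Learning under Arbitrary Positive Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In *arbitrary-positive, unlabeled* (aPU) *learning*, the positive class may change without restriction between training and testing while the negative class stays fixed. Hammoudeh and Lowd proved that their risk estimator, PURR, is consistent for each fixed classifier in this setting. We determine the minimax excess misclassification risk of aPU learning over VC classes, up to logarithmic factors. The rate is explicit in all three sample sizes, both class priors, the best achievable test risk, and the overlap of the training classes. One learner attains it without knowing the last two. Minimizing PURR can give error $n^{-1/2}$ where this learner has error $\tilde O(1/n)$. We also determine the minimax rate of proper learners, which can be polynomially slower. Hence no risk estimator, minimized over the hypothesis class, is optimal in general.

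## 1 Introduction

*Positive-unlabeled* (PU) *learning* builds a classifier without labeled negatives. Most of its theory assumes that the labeled positives resemble those met at test time. Hammoudeh and Lowd [1] removed that assumption, using a sampling design of Sakai and Shimizu [2]. Their main theorem [1, Theorem 3] says that, if the negative class is fixed, PURR converges to the test risk of any fixed classifier.

That theorem does not say how much data a learner needs, which sample matters most, or whether PURR uses the data well. The obstacle is that PURR cancels the training positives by subtraction. They vanish from its mean but remain in its variance, and under arbitrary shift they can lie exactly where two competing classifiers disagree.

Our approach is to *screen* out regions dominated by training positives before subtracting. Because the negatives are shared, such regions can also be found from the unlabeled *test* data.

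We make four contributions. Proofs are in the supplemental materials.

1. We give a learner with a finite-sample guarantee under the distributional assumptions of [1] alone (Theorem 1).
2. We prove a lower bound that matches it up to logarithmic factors (Theorem 2).
3. We prove matching bounds for proper learners and obtain a polynomial gap between proper and unrestricted learning (Theorems 1 and 2).
4. We show that PURR is polynomially suboptimal even for two hypotheses and separable data (Theorem 3).

## 2 Arbitrary-Positive, Unlabeled Learning

Let $p_{\rm n}$ be the shared negative distribution. The positive distributions $p_{\text{tr-p}}$ and $p_{\text{te-p}}$ are arbitrary. The priors $\pi_{\rm tr},\pi_{\rm te}\in(0,1)$ are known. The learner receives three independent i.i.d. samples: $n_{\rm p}$ training positives, $n_{\rm tr}$ unlabeled training points, and $n_{\rm te}$ unlabeled test points. Their total size is $N$.

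We rescale so that the negatives have equal mass in training and testing:

$$\zeta=\frac{1-\pi_{\rm te}}{1-\pi_{\rm tr}},\qquad m=\zeta\pi_{\rm tr},\qquad \nu=(1-\pi_{\rm te})p_{\rm n},\qquad q=\pi_{\rm te}\,p_{\text{te-p}}.$$

| Sample | Measure | Total mass | Mass per point |
|---|---|---|---|
| Labeled positive | $P=m\,p_{\text{tr-p}}$ | $m$ | $w_P=m/n_{\rm p}$ |
| Unlabeled train | $U=\nu+P$ | $\zeta$ | $w_U=\zeta/n_{\rm tr}$ |
| Unlabeled test | $T=\nu+q$ | $1$ | $w_T=1/n_{\rm te}$ |

Put $w=w_U+w_P$ and $w_{\min}=\min\{w_U,w_P\}$. For a measure $X$, write $X(f)=\int f\,dX$. The empirical measure $\hat X$ is scaled to the same total mass as $X$.

**Risk** A classifier is a $[0,1]$-valued function $h$, where $h(x)$ is the probability of predicting *negative*. Its test error is

$$R(h)=q(h)+\nu(1-h)=\nu(1)+T(h)-2\nu(h).\tag{1}$$

With the zero-one loss, PURR is

$$\hat R_{\rm PURR}(h)=\Big|\hat T(h)-\big|(\hat U-\hat P)(h)\big|\Big|+\big|(\hat U-\hat P)(1-h)\big|.$$

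### 2.1 Relating Our Results to Earlier Guarantees

Unbiased and corrected risk estimators for related problems have $O(n^{-1/2})$ error bounds [3, 4, 5]. Those arguments carry over to PURR, so we regard that rate as known. The two-step methods of [1] first learn the training posterior and are proved consistent when it is learnable. Kumagai et al. [6] derive an AUC objective under the same shift.

The closest finite-sample theory is that of Mansouri and Ben-David [7]. Without shift, they prove lower bounds complementing the known $\tilde O(d/\varepsilon)$ realizable [8] and $\tilde O(d/\varepsilon^2)$ agnostic sample bounds. Their model has one unlabeled sample, and their guarantees under shift depend on the similarity of the two positive distributions. Ours do not. Proper and improper learning are also known to differ in the separate model of positive-only learning [9]. We know of no earlier minimax rates for the three-sample problem.

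## 3 Measuring the Difficulty of an aPU Problem

Fix two classes of $\{0,1\}$-valued functions. The *hypothesis class* $\mathcal G$ has VC dimension at most $d$. The *screen class* $\mathcal S$, a model for the training labels, has VC dimension at most $D$, where $1\le d\le D$. One may always take $\mathcal S=\mathcal G$. We assume the usual measurability conditions.

The *excess risk* of $h$ is $R(h)-\inf_{\mathcal G}R$. A learner is *proper* if it outputs a member of $\mathcal G$.

A problem has *type* $(L,\alpha,\beta)$ if $\inf_{\mathcal G}R\le L$ and some $S\in\mathcal S$ satisfies

$$\nu(1-S)\le\alpha,\qquad P(S)\le\beta.$$

Thus $S$ discards negative mass at most $\alpha$ and keeps training-positive mass at most $\beta$. Every problem has a type, so this is not an additional assumption.

Let $\beta_*=\beta+Dw_{\min}$, and define

$$\begin{aligned}
B&=d(w_T+w)+\sqrt{dL(w_T+w_U)},\\
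E_0&=\sqrt{dmw},\\
E_{\rm tr}&=\alpha+Dw+\sqrt{D\beta w},\\
E_{\rm te}&=\alpha+Dw_T+\sqrt{dw\big(\beta_*+\min\{L,Dw_P\}\big)},\\
E^{\rm prop}_{\rm te}&=\alpha+Dw_T+\sqrt{dw(\beta_*+L)}+(dw\beta_*L)^{1/3}.
\end{aligned}$$

The terms $E_0$, $E_{\rm tr}$ and $E_{\rm te}$ correspond to no screening, screening with training data, and screening with test data. The two minimax rates will be

$$\boxed{\Phi=B+\min\{E_0,E_{\rm tr},E_{\rm te}\},\qquad \Phi^{\rm prop}=B+\min\{E_0,E_{\rm tr},E_{\rm te}^{\rm prop}\}.}$$

## 4 aPU Learning via Screening

Fix $\delta\in(0,1/2)$. Let $\Lambda=\log(N/\delta)$ and $J=\lceil2\log_2N\rceil+1$. Put $d'=C_1d\Lambda^2$ and $D'=C_1D\Lambda^2$ for a large universal constant $C_1$. Split each sample into $2J+3$ equal folds, discarding remainders. From here on, hats in the learner refer to the fold in use.

### Step #1: Build a List of Screens

**Discretization** Keep one member of $\mathcal G$ for each labeling it induces on the pooled first folds. Do the same for $\mathcal S$. Call the resulting finite classes $\mathcal G_0$ and $\mathcal S_0$. Start the list of screens with the constant function: $\Sigma=\{1\}$.

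**Training screens** Use the second folds. For $i=0,\dots,J$, add to $\Sigma$ a maximizer of $(\hat U-\hat P)(S)$ over those $S\in\mathcal S_0\cup\{0\}$ with $\hat P(S)\le2^iw_P$.

**Test screens** The next lemma peels off a layer on which the test measure is large relative to a training measure. Its proof combines sleeping experts [10], the Prod update [11], and online-to-batch conversion, as in multi-group learning [12, 13].

**Lemma 1.** *Fix $M\in\{P,U\}$, $\lambda>0$, a $[0,1]$-valued function $\rho$, and a finite family $\mathcal F$ of such functions. Given $k_T,k_M\ge6\log(4/\delta)$ fresh points from $T$ and $M$, one can construct $0\le\varphi\le\rho$ such that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$T(f(\rho-\varphi))\le3\lambda M(f(\rho-\varphi))+e,\qquad \lambda M(f\varphi)\le3T(f\varphi)+e,$$

*where $e=9\big(1/k_T+\lambda M(1)/k_M\big)\log(8|\mathcal F|^2/\delta)$.*

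We peel twice: first with $M=P$ and $\lambda_1=1/w_P$, then with $M=U$ and $\lambda_1=1/6$. Each run starts from $\rho_0=1$. For $j=1,\dots,J$, apply Lemma 1 to fresh folds with $\rho=\rho_{j-1}$, $\lambda=\lambda_j:=2^{1-j}\lambda_1$, and

$$\mathcal F=\mathcal S_0\cup\mathcal G_0\cup\{g(1-g'\sigma):g,g'\in\mathcal G_0,\ \sigma\text{ in the current }\Sigma\}.$$

Call the output $\varphi_j$. Set $\rho_j=\rho_{j-1}-\varphi_j$ and add $\sigma_j=1-\rho_j=\varphi_1+\dots+\varphi_j$ to $\Sigma$.

### Step #2: Compare Screened Classifiers

On the last folds, define for $0\le f\le1$

$$\ell(f)=(\hat U-\hat P)(f)-3\Big(\sqrt{d'w_U\hat U(f)}+\sqrt{d'w_P\hat P(f)}+d'w\Big),\qquad \hat\nu(f)=\max_{\sigma\in\Sigma}\ell(f\sigma).$$

Screening can only remove negative mass. Each $\ell(f\sigma)$ is therefore a lower confidence bound for $\nu(f)$, and the maximum chooses a screen automatically.

Let $\mathcal H=\{g\sigma:g\in\mathcal G_0,\ \sigma\in\Sigma\}$. Following (1), estimate $R(h)-R(h')$ by

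$$\Delta(h,h')=\hat T(h-h')-2\hat\nu\big((h-h')_+\big)+2\hat\nu\big((h'-h)_+\big).$$

This matrix is antisymmetric. By the minimax theorem, some distribution $p$ on $\mathcal H$ has $\mathbb E_{h\sim p}\Delta(h,h')\le0$ for all $h'\in\mathcal H$. Such a $p$ is called a von Neumann winner [14]. Our unrestricted and proper learners output

$$\hat h=\mathbb E_{h\sim p}\,h,\qquad \hat g\in\arg\min_{g\in\mathcal G_0}\max_{g'\in\mathcal G_0}\Delta(g,g').$$

Neither uses $L$, $\alpha$ or $\beta$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose each sample has at least $C\Lambda^2$ points. On every problem of type $(L,\alpha,\beta)$, with probability at least $1-\delta$,*

$$R(\hat h)-\inf_{\mathcal G}R\le C\Lambda^3\,\Phi,\qquad R(\hat g)-\inf_{\mathcal G}R\le C\Lambda^3\,\Phi^{\rm prop}.$$

**Other losses** The construction also covers the fixed-classifier setting of [1, Theorem 3]. Let $f_+,f_-\in[0,1]$ be any fixed classifier's losses on positive and negative labels. Take $\mathcal G$ to be a singleton and $d=1$. Under the conditions of Theorem 1, $\hat T(f_+)-\hat\nu(f_+)+\hat\nu(f_-)$ estimates the test risk to within

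$$C\Lambda^3\Big(\sqrt{w_T+w_U}+w+\min\{\sqrt{mw},E_{\rm tr}\}\Big).\tag{2}$$

## 5 Limits of aPU Learning

A constant prediction has risk $\pi_*=\min\{\pi_{\rm te},1-\pi_{\rm te}\}$. Below this trivial level, Theorem 1 is optimal up to logarithms.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Fix any priors, integers $1\le d\le D$, positive sample sizes with $n_{\rm p}\ge d$, and numbers $\alpha,\beta\ge0$ and $0\le L\le\pi_*$. There are classes $\mathcal G,\mathcal S$ of VC dimensions at most $d,D$ such that every learner, on some problem of type $(L,\alpha,\beta)$, has excess risk at least*

$$c\min\{\pi_*,\Phi\}/\log N$$

*with probability at least $1/8$. For proper learners, the same statement holds with $\Phi^{\rm prop}$ in place of $\Phi$.*

PURR can fall short of even the proper rate.

**Theorem 3.** *Let both priors be $1/2$ and all sample sizes be $n$. There is a two-element class $\mathcal G=\mathcal S$ and, for all large $n$, a problem of type $(0,0,0)$ on which the minimizer of $\hat R_{\rm PURR}$ has risk $n^{-1/2}$ with probability bounded away from zero. On these problems, $\Phi$ and $\Phi^{\rm prop}$ are $O(1/n)$.*

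## 6 Discussion

In this section both priors are $1/2$, and logarithmic factors are omitted.

**Test data reduces the cost of the training positives** Let $L=\alpha=\beta=0$ and $n_{\rm p}=n_{\rm tr}=n\ge d$. Then

$$\Phi\asymp\frac d{n_{\rm te}}+\min\Bigg\{\sqrt{\frac dn},\ \ \frac{\sqrt{dD}}n+\frac D{\max\{n,n_{\rm te}\}}\Bigg\}.$$

Learning the training classifier first suggests the rate $D/n$. With enough test data this falls to $\sqrt{dD}/n$, a product rate resembling those of orthogonal statistical learning [15].

**Few labels suffice** For $L=\alpha=\beta=0$ and general sample sizes,

$$\Phi\lesssim d/n_{\rm p}+D/n_{\rm tr}+D/n_{\rm te}.$$

Given $D/\varepsilon$ unlabeled points of each kind, $d/\varepsilon$ labeled positives therefore suffice. This is the label complexity of realizable PU learning *without* shift [7, 8], and it holds even when the two positive supports are disjoint.

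**Proper learning is polynomially slower** Take $d=1$, $D=\lceil n^{3/4}\rceil$, $L=n^{-1/4}$, $\alpha=\beta=0$, $n_{\rm p}=n_{\rm tr}=n$ and $n_{\rm te}=n^2$. Then

$$\Phi\asymp n^{-5/8},\qquad\Phi^{\rm prop}\asymp n^{-1/2}.$$

No choice of risk estimator or correction closes this gap if the output must lie in $\mathcal G$.

## 7 Conclusions

We strengthened the consistency theorem for aPU learning to matching finite-sample bounds, for both unrestricted and proper learners. Optimality is up to logarithmic factors and in the worst case over classes of the given dimensions. As in [1], the priors are known and the negative class is fixed. Our learners are not computationally efficient in general, and finding efficient ones remains open.

---

# Supplemental Materials

## A Nomenclature

| Symbol | Meaning |
|---|---|
| $\lesssim$ | Inequality up to a universal constant |
| $C$, $c$ | Large and small positive universal constants |
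| $B',E_0',\Phi'$, etc. | The quantities of Section 3 with $d',D'$ in place of $d,D$ |
| $u_+$, $u_-$ | $\max\{u,0\}$ and $\max\{-u,0\}$ |

Each primed quantity is at most $C_1\Lambda^2$ times its unprimed version. We set $0/0=0$.

## B Proofs

### B.1 Proof of Lemma 1

Let $n=\lfloor(k_T+k_M)/2\rfloor$, $\gamma=k_T/(k_T+k_M)$ and $\omega=6(1/k_T+\lambda M(1)/k_M)$. Run $n$ independent rounds. In round $i$:

- With probability $\gamma$, let $x_i$ be the next $T$-point and set $z_i=\rho(x_i)/(\omega n\gamma)$.
- Otherwise let $x_i$ be the next $M$-point and set $z_i=-\lambda M(1)\rho(x_i)/(\omega n(1-\gamma))$.

Since $n\ge(k_T+k_M)/3$, we have $|z_i|\le1/2$. If a sample runs out, return $\varphi=0$. By Chernoff's bound this has probability at most $\exp(-k_T/6)+\exp(-k_M/6)\le\delta/2$. At that cost we may analyze unlimited samples.

Each $f\in\mathcal F$ has two weights $W_f^+,W_f^-$, initially $1$. Before round $i$, define

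$$s_i(x)=\frac{\sum_fW_f^+f(x)}{\sum_f(W_f^++W_f^-)f(x)}.$$

After the round, update

$$W_f^+\leftarrow W_f^+\big[1+z_if(x_i)(1-s_i(x_i))\big],\qquad W_f^-\leftarrow W_f^-\big[1-z_if(x_i)s_i(x_i)\big].$$

Return $\varphi=\rho\cdot\frac1n\sum_is_i$. The choice of $s_i$ keeps the total weight constant, so every weight stays in $(0,2|\mathcal F|]$.

Fix $f$ and let $u_i=z_if(x_i)(1-s_i(x_i))$. For $|u|\le1/2$ we have $(1+u)^{-1}\le1-\frac23u_++2u_-$. Given the past, the mean of $(1+u_i)^{-1}$ is thus at most $\exp(-A_i)$, where

$$A_i=\frac{\frac23T(f\rho(1-s_i))-2\lambda M(f\rho(1-s_i))}{\omega n}.$$

Hence $\exp(\sum_iA_i)/W_f^+$ has mean at most $1$ after the last round. By Markov's inequality, outside an event of probability $\delta/(4|\mathcal F|)$,

$$\sum_iA_i\le\log(8|\mathcal F|^2/\delta).$$

Multiplying by $3\omega/2$ gives the first inequality. The same argument for $W_f^-$, with $u_i=-z_if(x_i)s_i(x_i)$, gives the second. A union bound finishes the proof. ∎

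### B.2 Proof of Theorem 1

Assume $w\le1$, since otherwise the bounds exceed $1$.

#### The good event

Sauer's lemma gives $|\mathcal G_0|\le(N+1)^d$ and $|\mathcal S_0|\le(N+1)^D$. Also $|\Sigma|\le3J+2$. Within a fold, an $X$-point carries mass $O(\Lambda w_X)$. We allot failure probability $c\delta/J$ to each use of a fold, conditionally on the earlier folds. The following three facts then hold together with probability at least $1-\delta$.

**Discretization** We use the $\varepsilon$-net theorem [16]. Fix a member of a class of VC dimension at most $V$, and draw $k$ i.i.d. points. With probability at least $1-\delta$, every member agreeing with it on those points disagrees with it on mass at most $C(V\log(2k)+\log(1/\delta))/k$.

Let $g_0$ minimize $R$ over $\mathcal G_0$. Apply the theorem to a hypothesis within $w_T$ of optimal, and use $|R(g)-R(g')|\le T(|g-g'|)$. This gives

$$R(g_0)\le\inf_{\mathcal G}R+d'w_T\le L+d'w_T.\tag{3}$$

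Let $S_0\in\mathcal S_0$ represent the screen $S$ in the definition of type. Since $\nu\le T$, $\nu\le U$ and $P\le U$,

$$\alpha_0:=\nu(1-S_0)\le\alpha+D'\min\{w_T,w_U\},\qquad\beta_0:=P(S_0)\le\beta+D'w_{\min}.\tag{4}$$

**Concentration** Bernstein's inequality and a union bound give, for $X\in\{T,U,P\}$,

$$|\hat X(f)-X(f)|\le\sqrt{Vw_XX(|f|)}+Vw_X.\tag{5}$$

On the second folds, this holds with $V=D'$ for all differences of members of $\mathcal S_0\cup\{0\}$. On the last folds, it holds with $V=d'$ for all $h-h'$ and $(h-h')_+\sigma$, where $h,h'\in\mathcal H$ and $\sigma\in\Sigma$.

For $f\ge0$, (5) implies that each of $X(f)$ and $\hat X(f)$ is at most twice the other plus $3Vw_X$.

**Peeling** In each run, put $e_j=D'(w_T+\lambda_jw_M)$. Every $f$ in the family used for layer $j$ satisfies

$$T(f\rho_j)\le3\lambda_jM(f\rho_j)+e_j,\qquad\lambda_jM(f\varphi_j)\le3T(f\varphi_j)+e_j.\tag{6}$$

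The rest of the proof is deterministic.

#### A comparison inequality

Let $f=(h-h')_+$. By (5) and its consequence, $\ell(f\sigma)\le\nu(f\sigma)$, and the gap is

$$\lesssim\sqrt{d'w_UU(f\sigma)}+\sqrt{d'w_PP(f\sigma)}+d'w.$$

Define

$$\Gamma(f)=\min_{\sigma\in\Sigma}\Big\{\nu(1-\sigma)+\sqrt{d'wP(f\sigma)}\Big\}.$$

Substituting $U=\nu+P$ gives

$$0\le\nu(f)-\hat\nu(f)\lesssim\sqrt{d'w_U\nu(f)}+d'w+\Gamma(f).\tag{7}$$

For $h,h^\circ\in\mathcal H$, put $r=R(h)+R(h^\circ)$. The function $|h-h^\circ|$ is bounded by both $h+h^\circ$ and $(1-h)+(1-h^\circ)$, so $T(|h-h^\circ|)\le r$. Apply the left side of (7) to $(h-h^\circ)_+$ and the right side to $(h^\circ-h)_+$. With (1) and (5), this gives

$$R(h)-R(h^\circ)\le\Delta(h,h^\circ)+C\Big[\sqrt{d'(w_T+w_U)r}+d'(w_T+w)+\Gamma\big((h^\circ-h)_+\big)\Big].\tag{8}$$

#### Quality of the screens

**Lemma 2.** *Every $0\le f\le1$ has $\Gamma(f)\lesssim\min\{E_0',E_{\rm tr}'\}$.*

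*Proof.* The screen $\sigma=1$ gives $E_0'$.

Next, take the least $i\ge0$ with $\hat P(S_0)\le2^iw_P$. We have $i\le J$ because $\hat P(1)=n_{\rm p}w_P$. Let $\sigma$ be the corresponding training screen. Then $\hat P(\sigma)\le w_P+2\hat P(S_0)$, so (4) and (5) give $P(\sigma)\lesssim\beta+D'w$.

Put $v=\nu(1-\sigma)$. Since $S_0$ was feasible, $(\hat U-\hat P)(S_0-\sigma)\le0$. By (5),

$$v-\alpha_0=\nu(S_0-\sigma)\lesssim\sqrt{D'w\,U(|S_0-\sigma|)}+D'w.$$

Moreover $U(|S_0-\sigma|)\le v+\alpha_0+\beta_0+P(\sigma)$. Solving for $v$ and using (4) gives $v\lesssim E_{\rm tr}'$. Finally, $\sqrt{d'wP(\sigma)}\lesssim E'_{\rm tr}$ because $d'\le D'$. ∎

**Lemma 3.** *Fix either peeling run. Put $a=\alpha_0+2D'w_T$ and $b=6\beta_0+2D'w_M$. Then:*

1. *For all $j$, $\nu(\rho_j)\le a+\lambda_jb$ and $e_j\le(a+\lambda_jb)/2$. Also $\lambda_Jb\le a$.*
2. *For some $j$, $R(g_0\sigma_j)\le R(g_0)+4a$ and $P(g_0(\sigma_j-\varphi_1))\le14Jb$.*

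*Proof.* Apply the first inequality of (6) to $S_0$. If $M=P$, then $M(S_0\rho_j)\le\beta_0$. If $M=U$, then $M(S_0\rho_j)\le\beta_0+T(S_0\rho_j)$ and $3\lambda_j\le1/2$. In both cases,

$$T(S_0\rho_j)\le6\lambda_j\beta_0+2e_j.$$

Hence $\nu(\rho_j)\le\alpha_0+T(S_0\rho_j)\le a+\lambda_jb$. The bound on $e_j$ is immediate. Since $\lambda_J\le1/(w_MN^2)$ and $\beta_0\le m\le Nw_M$,

$$\lambda_Jb\le(6N+2D')/N^2\le2D'/N\le a.$$

For part 2, let $j$ be the first index at which $T(g_0\rho_j)\ge2\lambda_jb$ or $\lambda_jb\le a$. It exists by part 1. Either condition gives

$$R(g_0\sigma_j)-R(g_0)=2\nu(g_0\rho_j)-T(g_0\rho_j)\le2a+2\lambda_jb-T(g_0\rho_j)\le4a.$$

For $2\le i\le j$, both conditions fail at $i-1$. Therefore $T(g_0\varphi_i)\le T(g_0\rho_{i-1})<4\lambda_ib$. Also $a<2\lambda_ib$, so $e_i\le\frac32\lambda_ib$. The second inequality of (6) yields $P(g_0\varphi_i)\le M(g_0\varphi_i)\le14b$. Sum over $i$. ∎

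By (4), $a\lesssim\alpha+D'w_T$ and $b\lesssim\beta+D'w_M$.

#### The unrestricted learner

Let $v=(R(\hat h)-R(g_0))_+$. Fix $h^\circ$ and average (8) over $h\sim p$. The mean of the $\Delta$ term is nonpositive. Since $R$ is affine, Jensen's inequality lets us replace $R(h)$ under square roots by $R(\hat h)\le L+d'w_T+v$. Terms $\sqrt{yv}$ are then absorbed using $\sqrt{yv}\le\theta v+y/\theta$ for a small constant $\theta$. We make three choices of $h^\circ$.

**First choice** Take $h^\circ=g_0$. Lemma 2 gives $v\lesssim B'+\min\{E_0',E_{\rm tr}'\}$.

**Second choice** Take $h^\circ=g_0\sigma_j$ from Lemma 3 with $M=P$. By (6), $P(g_0\varphi_1)\le(3+e_1)w_P\lesssim b$. Thus $P((h^\circ-h)_+)\le P(h^\circ)\lesssim Jb$. Using $\sigma=1$ in $\Gamma$ gives

$$v\lesssim B'+a+\sqrt{Jd'w(\beta+D'w_P)}.$$

**Third choice** Take $h^\circ=g_0\sigma_j$ from Lemma 3 with $M=U$, and let $h=g\sigma\in\mathcal H$. If $\sigma$ was built before this run, set $f=g_0(1-g\sigma)$. Otherwise $\sigma\ge\varphi_1$, and we set $f=g_0(1-g)$. In both cases $f$ belongs to the family used for this run's first layer, and

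$$(g_0\varphi_1-h)_+\le f\varphi_1,\qquad T(f)\le T(g_0(1-h))\le q(g_0)+\nu(1-h)\le R(g_0)+R(h).$$

Since $\lambda_1=1/6$, (6) and Lemma 3 give

$$P((h^\circ-h)_+)\le U(f\varphi_1)+14Jb\lesssim R(g_0)+R(h)+a+Jb.$$

Using $\sigma=1$ in $\Gamma$, and $\sqrt{d'wa}\le d'w+a$, we obtain

$$v\lesssim B'+a+\sqrt{Jd'w(\beta+D'w_U+L)}.$$

Finally, $\min\{D'w_P,D'w_U+L\}\le D'w_{\min}+\min\{L,D'w_P\}$. The three bounds together give $v\lesssim\sqrt J\,\Phi'\lesssim\Lambda^3\Phi$. With (3), this proves the first claim.

#### The proper learner

Use the run with $w_M=w_{\min}$. For $g\in\mathcal G_0$, put

$$v_g=R(g)-R(g_0)\ge0,\qquad f=(g_0-g)_+=g_0(1-g),\qquad r=2R(g_0)+v_g.$$

Then $T(f)\le r$. Summing the second inequality of (6) over layers gives

$$P(f\sigma_j)\le\sum_{i\le j}\frac{3T(f\varphi_i)+e_i}{\lambda_i}\le\frac{3r+a}{\lambda_j}+Jb.$$

With $y=d'w(r+a)$, Lemma 3 yields

$$\Gamma(f)\lesssim a+\sqrt{Jd'wb}+\min_j\Big\{\lambda_jb+\sqrt{y/\lambda_j}\Big\}.$$

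The last minimum is $\lesssim a+\sqrt y+(yb)^{1/3}$. To see this, let $\lambda^*=(y/b^2)^{1/3}$.

- If $\lambda_J\le\lambda^*\le\lambda_1$, choose $\lambda_j$ within a factor $2$ of $\lambda^*$.
- If $\lambda^*<\lambda_J$, choose $j=J$ and use $\lambda_Jb\le a$.
- If $\lambda^*>\lambda_1$, choose $j=1$ and use $\lambda_1\ge1/6$.

Insert this bound, or Lemma 2, into (8) with $h=g$ and $h^\circ=g_0$. Absorb square roots as before. For the cube root, use $(d'wb\,z)^{1/3}\le\theta z+\sqrt{d'wb/\theta}$ with $z=v_g+a+2d'w_T$. We obtain a number $\xi\lesssim\sqrt J\,(\Phi^{\rm prop})'$, independent of $g$, such that

$$\Delta(g,g_0)\ge v_g/2-\xi\qquad\text{for all }g\in\mathcal G_0.$$

Antisymmetry gives $\max_g\Delta(g_0,g)\le\xi$. By the definition of $\hat g$, it follows that $\Delta(\hat g,g_0)\le\xi$. Hence $v_{\hat g}\le4\xi$, and (3) completes the proof. ∎

**Proof of (2)** The test risk is $T(f_+)-\nu(f_+)+\nu(f_-)$. Add the functions $f_\pm\sigma$ to the last union bound in (5). Then apply (5), (7) and Lemma 2, none of which needs $w\le1$. ∎

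### B.3 Proof of Theorem 2

Call $\varepsilon$ *hard* if, for some classes of the permitted dimensions, every learner has excess risk at least $\varepsilon/4$ with probability at least $1/8$ on some problem of type $(L,\alpha,\beta)$. Any number below a hard number is hard. It suffices to treat the terms of the rate one at a time.

We combine Assouad's method [17] with a soft-covering argument in the style of [18].

#### A general construction

Let $d_0=\lceil d/2\rceil$ and $K=2^{\lfloor D/2\rfloor}$. The domain consists of two atoms $x_-,x_+$ and $2d_0$ *cells* $(j,z)$, with $1\le j\le d_0$ and $z=\pm1$. Each cell is a copy of $[0,1]^K$ with coordinates $y_1,\dots,y_K$.

A *profile* consists of nonnegative step functions $\nu^s,q^s,P^s$ on $[0,1]$ and sets $I^s\subseteq[0,1]$, for $s\in\{-,+\}$. Put $T^s=\nu^s+q^s$ and $U^s=\nu^s+P^s$. Bars denote integrals over $[0,1]$.

For $\theta\in\{\pm1\}^{d_0}$, give cell $(j,\theta_j)$ the sign $-$ and cell $(j,-\theta_j)$ the sign $+$. For $1\le k\le K$, *problem $(\theta,k)$* gives each $X\in\{\nu,q,P\}$ the density $X^s(y_k)/d_0$ on cells of sign $s$. The remaining mass of $\nu$ goes on $x_-$, and that of $q$ and $P$ goes on $x_+$. The auxiliary *problem $(\theta,0)$* uses the constant densities $\bar X^s/d_0$.

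Let $g_\theta$ be the indicator of $x_-$ together with the cells of sign $-$. Let $S_{\theta,k}$ be the indicator of $x_-$ together with the points with $y_k\in I^s$ in each cell of sign $s$. These classes have at most $2^d$ and $2^D$ members, so their VC dimensions are as required. Note that $R(g_\theta)=\bar q^-+\bar\nu^+$.

**Lemma 4.** *The number $\varepsilon$ is hard if a profile satisfies the following conditions.*

- **(a)** *The cell masses of $\nu,q,P$ total at most $1-\pi_{\rm te},\pi_{\rm te},m$ respectively, and the problems with $k\ge1$ have type $(L,\alpha,\beta)$.*
- **(b)** *Both $\bar\nu^--\bar q^-$ and $\bar q^+-\bar\nu^+$ equal $\varepsilon$. For proper learners, it is enough that they sum to $2\varepsilon$.*
- **(c)** $\displaystyle\sum_{X\in\{T,U,P\}}\frac{(\bar X^--\bar X^+)^2}{w_X(\bar X^-+\bar X^+)}\le\frac d{64}$.
- **(d)** *Either all six functions are constant, or all of the following hold: $D$ exceeds a universal constant, $\nu^s,q^s\le2^{D/20}\varepsilon$, and*
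$$\kappa:=\sum_{X\in\{T,U,P\}}\sum_s\frac1{w_X}\int X^s\log\frac{X^s}{\bar X^s}\le\frac D{1000}.$$

*Proof.* Let $h$ be the learner's output, and treat its random bits as part of the data.

**Constant densities** Write $\bar h$ for the averages of $h$ over cells. By (b), in problem $(\theta,0)$,

$$R(h)-R(g_\theta)\ge Z:=\frac\varepsilon{d_0}\sum_j\big[1-\bar h(j,\theta_j)+\bar h(j,-\theta_j)\big],\qquad 0\le Z\le2\varepsilon.$$

Under the weaker form of (b), this still holds for every $h=g_{\theta'}$.

Flip one coordinate of $\theta$. The squared Hellinger distance $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$ between the two data laws is at most

$$\frac2{d_0}\sum_X\frac{\big(\sqrt{\bar X^-}-\sqrt{\bar X^+}\big)^2}{w_X}\le\frac1{16},$$

by subadditivity and (c). Their total variation distance is therefore at most $1/4$. For fixed $h$, the $j$th bracket lies in $[0,2]$, and its two values for $\theta_j=\pm1$ sum to $2$. Its mean under uniform $\theta$ is thus at least $3/4$. Hence $\mathbb EZ\ge3\varepsilon/4$, which gives $\Pr[Z\ge\varepsilon/2]\ge1/6$. This settles constant profiles.

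**Hiding the coordinate** Fix $\theta$. Let $\mathbb P_k$ be the data law in problem $(\theta,k)$, and put $Y_k=d\mathbb P_k/d\mathbb P_0$. Under $\mathbb P_0$, given the cell or atom containing each sample point, $Y_1,\dots,Y_K$ are i.i.d. with mean $1$.

We have $\mathbb E_k\log Y_k=\kappa$ and $\mathbb E_k(\log Y_k)_-=\mathbb E_0[Y_k(\log Y_k)_-]\le1$. By Markov's inequality,

$$\mathbb P_k[Y_k>\sqrt K]\le\tau:=2(\kappa+1)/\log K.$$

The truncated variables $Y_k\mathbf 1\{Y_k\le\sqrt K\}$ have conditional second moment at most $\sqrt K$. Bounding their average by its conditional variance, and the remainder by its mean, gives

$$\mathrm{TV}\Big(\frac1K\sum_k\mathbb P_k,\ \mathbb P_0\Big)\le\tau+\tfrac12K^{-1/4}.$$

**Transferring the risk** The risks of $h$ in problems $(\theta,k)$ and $(\theta,0)$ differ by $\langle h,\psi_k\rangle$. Here $\psi_k$ equals $(q^s-\nu^s)(y_k)-(\bar q^s-\bar\nu^s)$ on cells of sign $s$, and the inner product gives each cell mass $1/d_0$. The risk of $g_\theta$ is the same in both problems.

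The $\psi_k$ are orthogonal, $\|\psi_k\|^2\le2\cdot2^{D/10}\varepsilon^2$, and $\|h\|^2\le2$. Call $k$ *bad* if $|\langle h,\psi_k\rangle|>\varepsilon/4$. By Bessel's inequality, every $h$ has at most $64\cdot2^{D/10}$ bad indices. Therefore

$$\frac1K\sum_k\mathbb P_k[k\text{ bad}]\le\tau+\frac1{\sqrt K}\sum_k\mathbb P_0[k\text{ bad}]\le\tau+\frac{64\cdot2^{D/10}}{\sqrt K}.$$

Averaged over $\theta$ and $k$, the excess risk is at least $\varepsilon/4$ with probability at least

$$\frac16-2\tau-\tfrac12K^{-1/4}-\frac{64\cdot2^{D/10}}{\sqrt K}.$$

For large $D$ we have $\tau<0.01$, and this expression exceeds $1/8$. ∎

Below, $D$ is called *large* if $D\ge C_0\log N$, for a sufficiently large universal $C_0$. For large $D$, the first two requirements in the nonconstant case of (d) hold whenever $\nu^s,q^s\lesssim N\varepsilon$.

#### Case 1: the term $dw_T$

This case uses a separate construction, similar in spirit to the unlabeled-sample bound of [7]. Let $\varepsilon=\min\{\pi_*,dw_T\}/4$. Take $d$ copies of $[0,1]$. On copy $j$, let $\nu$ be uniform with mass $\varepsilon/d$, and let $q$ be an atom of mass $\varepsilon/d$ at a point $t_j$. Put the remaining mass of $\nu$ on $x_-$, and all other remaining mass on $x_+$.

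The hypotheses predict positive exactly at $x_+$ and at one point of each copy. This class has VC dimension $d$. The single screen discards only $x_+$. Every such problem has type $(0,0,0)$.

Draw the $t_j$ independently and uniformly. If $t_j$ is absent from the test sample, it remains uniform given the data. The conditional expected error on copy $j$ is then $\varepsilon/d$. So the total error on the copies lies in $[0,2\varepsilon]$ and has mean at least $\varepsilon(1-\varepsilon/d)^{n_{\rm te}}\ge3\varepsilon/4$. As in Lemma 4, $\varepsilon$ is hard.

#### Case 2: the term $\sqrt{dLw_T}$

By Case 1 we may assume $L\ge dw_T$. Take $\varepsilon=\sqrt{dLw_T}/16$ and the constant profile

$$\nu^\pm=L/2,\qquad q^\pm=L/2\pm\varepsilon,\qquad P^\pm=0,\qquad I^\pm=[0,1].$$

The sum in (c) is $2\varepsilon^2/(Lw_T)\le d/64$, so Lemma 4 applies.

#### Case 3: the terms $dw_U+\sqrt{dLw_U}$

Take $t=L/4$ and $\varepsilon=c\min\{\pi_*,dw_U+\sqrt{dtw_U}\}$. Use the constant profile with

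$$\bar\nu^-=\bar q^+=t+\varepsilon,\qquad\bar\nu^+=\bar q^-=t,\tag{9}$$

$P^\pm=0$ and $I^\pm=[0,1]$. The sum in (c) is $\varepsilon^2/(w_U(2t+\varepsilon))\le d/64$, so Lemma 4 applies.

#### Case 4: the terms $dw_P+\sqrt{dw_P\min\{L,Dw_P,m\}}$

If $D$ is large, take $t=c\min\{L,Dw_P,m\}$. Otherwise take $t=0$, which yields only the term $dw_P$. Let $\varepsilon=c\min\{\pi_*,dw_P+\sqrt{dtw_P}\}$.

Choose intervals $I^s$ so that the following profile has the masses (9):

$$\nu^s=(2t+\varepsilon)\mathbf 1_{I^s},\qquad P^s=q^s=(2t+\varepsilon)(1-\mathbf 1_{I^s}).$$

The problems have type $(L,0,0)$. The masses fit because $n_{\rm p}\ge d$ implies $dw_P\le m$. All of $T^\pm,U^\pm$ equal the same constant, so only $P$ contributes to (c) and (d). Condition (c) follows as in Case 3.

If $t=0$, the profile is constant. Otherwise $t\le N\varepsilon$, and $\log z\le z-1$ gives $\kappa\le(2t+\varepsilon)/w_P\le4cD$. Lemma 4 applies.

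Cases 1–4 show that $c\min\{\pi_*,B\}$ is hard for every $D$.

#### Case 5: the terms $\alpha$ and $\sqrt{dw\beta}$

Values below $dw$ are now covered up to a constant. In the remaining cases we may therefore assume

$$dw\le\varepsilon\le c\min\{\pi_*,E_0\}.\tag{10}$$

Put $u=64\varepsilon^2/(dw)$, so that $\varepsilon\le u\le m/3$. Use the masses

$$\bar\nu^-=\bar q^+=\varepsilon,\qquad\bar\nu^+=\bar q^-=0,\qquad\bar P^-=u.$$

Set $\bar P^+=u$ if $w_U\ge w_P$ (*variant U*), and $\bar P^+=u+\varepsilon$ otherwise (*variant P*). The masses fit, $R(g_\theta)=0$, and (b) holds. Only the measure that names the variant contributes to (c), and it contributes at most $\varepsilon^2/(wu)=d/64$.

Take the profile to be constant. With $I^\pm=\emptyset$, Lemma 4 shows that $\varepsilon$ is hard if $\varepsilon\le\alpha$. With $I^\pm=[0,1]$, it shows that $\varepsilon$ is hard if $3u\le\beta$, and thus if $\varepsilon\le c\sqrt{dw\beta}$.

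If $D$ is not large, then $E_{\rm tr}\lesssim(\alpha+dw+\sqrt{dw\beta})\log N$. Both claims of the theorem follow in that case. From now on, $D$ is large.

#### Case 6: the cost of learning a screen

Keep the masses of Case 5. Put

$$b_1=\frac{Dw_{\min}}{10^4\log N},\qquad b=\min\{u,\beta+b_1\},\qquad\eta=\begin{cases}b/u&\text{in variant U},\\(b+\varepsilon)/(u+\varepsilon)&\text{in variant P}.\end{cases}$$

Since $u\le m\le Nw_{\min}$, we have $\eta\ge b/u\ge1/(10^4N)$.

The $+$ functions are constant, and $I^+=\emptyset$. Spread $\nu^-$ uniformly on $I^-=[\eta/N,\eta)$, so that $\nu^-\le2\varepsilon/\eta\lesssim N\varepsilon$. Let $P^-$ be the sum of three uniform pieces:

- mass $\min\{b,b_1\}$ on $[0,\eta/N)$;
- mass $(b-b_1)_+$ on $[0,\eta)$;
- mass $u-b$ on $[\eta,1]$.

The screen $S_{\theta,k}$ keeps all of $\nu$ and at most $\beta$ of $P$, so (a) holds.

To bound $\kappa$, apply the chain rule to the partition into $[0,\eta)$ and $[\eta,1]$. By convexity, a piece of mass $z$ that is uniform on a fraction $\gamma$ of an interval adds at most $z\log(1/\gamma)$ to that interval's entropy integral. The contribution to $\kappa$ from *within* the two parts is therefore at most

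$$\frac{2\varepsilon}N\Big(\frac1{w_T}+\frac1{w_U}\Big)+\frac{2b_1\log N}{w_{\min}}\le4+\frac D{5000}.$$

Here we used $\varepsilon\le1-\pi_{\rm te}\le N\min\{w_T,w_U\}$.

If $u\le\beta+b_1$, then $\eta=1$ and nothing else contributes. Hence $\varepsilon$ is hard when

$$\varepsilon\le c\sqrt{dw\beta_*/\log N}.\tag{11}$$

Otherwise $b=\beta+b_1$. The contributions *between* the two parts are as follows, where we bound relative entropy by the $\chi^2$-divergence or by convexity.

- $T$ contributes $\varepsilon\log(1/\eta)/w_T$.
- In variant U, $P$ contributes nothing. The fraction of $U^-$ in $[0,\eta)$ is $\eta+\varepsilon(1-\eta)/(u+\varepsilon)$. So $U$ contributes at most $\min\{\varepsilon^2/b,\ \varepsilon\log(1/\eta)\}/w_U$.
- In variant P, $U$ contributes nothing. The fraction of $P^-$ in $[0,\eta)$ is $\eta-\varepsilon(1-\eta)/u$. So $P$ contributes at most $\varepsilon^2/((b+\varepsilon)w_P)$.

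Since $\log(1/\eta)\lesssim\log N$,

$$\kappa\le4+\frac D{5000}+C\log N\Big(\frac\varepsilon{w_T}+\frac{\varepsilon^2}{w(\beta+\varepsilon)}\Big).\tag{12}$$

Write $F=Dw+\sqrt{D\beta w}$. By (12) and Lemma 4, $\varepsilon$ is hard when

$$\varepsilon\le c\min\{Dw_T,F\}/\log N.\tag{13}$$

#### Conclusion for unrestricted learners

From the definitions, $\Phi\le B+\sum_X\min\{E_0,X\}$, where $X$ ranges over

$$\alpha,\qquad\sqrt{dw\beta_*},\qquad\min\{Dw_T,F\},\qquad\sqrt{dw\min\{L,Dw_P\}}.$$

The first three terms are covered by Case 5, (11) and (13), each under (10). The fourth is $\lesssim B$ if $w_U\ge w_P$. Otherwise its minimum with $E_0$ is covered by Case 4. Hence $c\min\{\pi_*,\Phi\}/\log N$ is hard.

#### Case 7: proper learners

Take the profile of Case 6. If $\eta=1$, then $\varepsilon$ is already hard, so suppose $\eta<1$. Put $t=\varepsilon/\eta\lesssim N\varepsilon$, and change only the test positives:

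$$q^-=t\,\mathbf 1_{[\eta,1]},\qquad q^+=t.$$

Now $\bar T^-=\bar T^+=t$, so (c) is unchanged. The weaker form of (b) holds. The fraction of $T^-$ in $[0,\eta)$ is exactly $\eta$, so the term $\varepsilon/w_T$ disappears from (12). Thus (d) holds whenever $\varepsilon\le cF/\log N$.

Condition (a) holds if $t\le L/2$. In both variants,

$$t\le\frac{\varepsilon u}b\lesssim\frac{\varepsilon^3\log N}{dw\beta_*}.$$

In variant P we also have $t\le u+\varepsilon\lesssim\varepsilon^2/(dw)$. Under (10), $\varepsilon$ is therefore hard for proper learners if

$$\varepsilon\le\frac{c\min\{F,(dw\beta_*L)^{1/3}\}}{\log N},\qquad\text{or if }w_P>w_U\text{ and }\varepsilon\le\frac{c\min\{F,\sqrt{dwL}\}}{\log N}.$$

When $w_U\ge w_P$, we have $\sqrt{dwL}\lesssim B$. Finally,

$$\Phi^{\rm prop}\le\Phi+\min\{E_0,F,\sqrt{dwL}\}+\min\{E_0,F,(dw\beta_*L)^{1/3}\}.$$

All three terms are now covered, which proves the claim for proper learners. ∎

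### B.4 Proof of Theorem 3

Let $n>4$. On three points $x_0,x_1,x_2$, take

$$\nu=(\tfrac12,0,0),\qquad q=(0,n^{-1/2},\tfrac12-n^{-1/2}),\qquad P=(0,\tfrac14,\tfrac14).$$

Let $\mathcal G=\mathcal S=\{g,g'\}$, where $g=\mathbf 1_{\{x_0\}}$ and $g'=\mathbf 1_{\{x_0,x_1\}}$. Then $R(g)=0$ and $R(g')=n^{-1/2}$. The problem has type $(0,0,0)$ with $d=D=1$, so both rates are $O(1/n)$.

Using the full samples, put

$$Z_1=\sqrt n\big(\hat T(x_0)-\tfrac12\big),\qquad Z_2=\sqrt n\big(\hat U(x_0)-\tfrac12\big),\qquad Z_3=\sqrt n\,(\hat U-\hat P)(x_1).$$

The vector $(Z_1,Z_2,Z_3)$ converges in law to a centered Gaussian. The limit is nondegenerate, because each coordinate has a contribution of positive variance from a sample that the earlier coordinates do not use.

We have $(\hat U-\hat P)(1)=1/2$, and $\sqrt n\,\hat T(x_1)\to1$ in probability. Hence

$$\begin{aligned}
\sqrt n\,\hat R_{\rm PURR}(g)&=|Z_1-Z_2|+|Z_2|,\\
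\sqrt n\,\hat R_{\rm PURR}(g')&=|Z_1+1-Z_2-Z_3|+|Z_2+Z_3|+o_{\mathbb P}(1).
\end{aligned}$$

At $(Z_1,Z_2,Z_3)=(0,1,-1)$, the two limiting expressions equal $2$ and $1$. The second is strictly smaller on a neighborhood of that point, and this neighborhood has positive Gaussian measure. So PURR selects $g'$ with probability bounded away from zero for all large $n$. ∎
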